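# Making Deep SHAP Exact by Rewriting the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep SHAP explains a neural network by computing Shapley values for each small component and joining them with a chain rule. The result is an approximation, and it changes when the same model is written as a different network. We ask whether this freedom can remove the error. Given a piecewise linear model, is there a network that computes it and on which Deep SHAP returns the true SHAP values for all inputs and references? With activations and max pooling, the components for which Deep SHAP was designed, such a network exists exactly when the model is a linear combination of max pools of single-feature activations. Depth never helps, and one ReLU neuron with three inputs is already out of reach. Allowing every piecewise linear component with three inputs is still not enough. Adding the single four-input component $\max(a,b,c+d)$ is enough for every model, provided that zero denominators are resolved by derivatives, as in DeepLIFT. In fact, Deep SHAP can then return any continuous piecewise linear attribution that satisfies three elementary identities, with no change to the model's predictions.

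## 1 Introduction

Shapley values give a principled way to divide a prediction among its features, but they are expensive to compute. Lundberg and Lee [1] proposed Deep SHAP as a fast substitute for deep networks. It solves the attribution problem exactly for each linear map, activation and max pool, and composes the answers with DeepLIFT's chain rule [2]. Two weaknesses of this approach are well known: Shapley values do not obey a chain rule [3], and rules of this kind can explain two implementations of one function differently [4]. To our knowledge, it has not been asked whether the second weakness can be used to cure the first.

Here, we treat the network as a choice and keep the model fixed. This leads to three results:

1. We determine which piecewise linear models have an exact network built from Deep SHAP's own components. They are the models that have an exact network with three layers: activations, max pools and a linear output. Without pooling, only additive models remain (Section 3).

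2. We find the size of component at which every model becomes exact. Three inputs do not suffice, and one component with four inputs does (Sections 3 and 4).

3. We determine which piecewise linear explanations rewriting can produce. With the four-input component, the only constraints are local accuracy, missingness and antisymmetry. For one fixed reference, ordinary max pooling gives the same freedom (Section 4).

## 2 Compositional Attribution Methods

A function is *piecewise linear* (PL) if it is continuous and is affine on each chamber of some finite hyperplane arrangement. Every PL function is computed by a ReLU network [5].

Let $G$ be a function of $k$ inputs, with actual values $a\in\mathbb R^k$ and reference values $a'\in\mathbb R^k$. The *hybrid* $z_S$ agrees with $a$ on $S$ and with $a'$ elsewhere. The Shapley values [6] and *multipliers* of $G$ are

$$
\phi_j(G;a,a')=\sum_{S\not\ni j}\frac{|S|!\,(k-|S|-1)!}{k!}\big[G(z_{S\cup j})-G(z_S)\big],
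\qquad m_j=\frac{\phi_j}{a_j-a_j'}.
$$

Thus $m_j$ is a weighted average of *slopes* of $G$ along the segments from $z_S$ to $z_{S\cup j}$. When $a_j=a_j'$, we replace each slope by the mean of the two one-sided partial derivatives at $z_S$. This extends the convention of [2] for activations. Exchanging $a$ and $a'$ does not change $m_j$.

A *network* is a finite acyclic graph of *units*. A unit is a feature $x_1,\dots,x_M$, a constant, or a *component* applied to earlier units. For an input $x$ and a reference $r$, write $\Delta=x-r$ and $\Delta u=u(x)-u(r)$.

**Definition 1.** *Deep SHAP assigns to each unit $u$ a vector $Du\in\mathbb R^M$. Constants receive $0$, and*

$$
Dx_i=e_i,\qquad D\,G(a_1,\dots,a_k)=\sum_j m_j\,Da_j,
$$

*where $m_j$ is computed from the inputs of $G$ at $x$ and at $r$. If the output unit $u$ computes the model $f$, the attributions are $\hat\phi_i(x,r)=(Du)_i\,\Delta_i$. The network is **exact** if $\hat\phi(x,r)=\phi(f;x,r)$ for all $(x,r)$, and **almost exact** if this holds for Lebesgue almost all $(x,r)$.*

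By induction, $Du\cdot\Delta=\Delta u$ for every unit. Averaging over $r$ shows that an exact network gives the interventional SHAP values for every background distribution [7].

### 2.1 DeepLIFT

If every component is affine or has one input, Definition 1 is DeepLIFT with the Rescale rule [2]. We do not treat the RevealCancel rule, which propagates positive and negative contributions separately.

### 2.2 Deep SHAP

Deep SHAP [1] also treats a max pool as one component. We call a network a ***$k$-network*** if its components are affine maps, max pools of any size, and PL functions of at most $k$ inputs. The PL networks of [1] are the $1$-networks.

Chen, Lundberg and Lee [7] extend the rule to arbitrary components. They set $0/0=0$, which we call the *zero convention*. Theorems 1, 2, 3 and 5 hold under either convention.

### 2.3 Known Cases of Exactness

The chain rule is exact for linear models [3]. Shallow Shapley networks [8] compute exact values by summing modules that each read a few features. These are sufficient conditions on a given architecture. Verified SHAP [9] bounds the true values of a given network by a separate algorithm. Our question concerns all networks that compute a given model.

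### 2.4 Dependence on the Implementation

Sundararajan, Taly and Yan [4] exhibit two equivalent networks that DeepLIFT explains differently. Later work manipulates explanations by changing a model away from the data [10, 11], or by adding circuits that leave its behavior on natural inputs intact [12]. Our constructions share the idea of an added circuit. They leave the function unchanged everywhere, and prescribe its explanation at every input and reference.

## 3 Small Components Determine Which Models Can Be Exact

A point $p$ is a *crease* of $f$ if, near $p$,

$$
f(y)=\text{affine}+c\,|\nu\cdot(y-p)|,\qquad c\ne0,\quad \nu\ne0.
$$

The crease *involves* the features $i$ with $\nu_i\neq0$. We begin with DeepLIFT.

**Theorem 1 (Activations).** *For a PL model $f$, the following are equivalent:*

*(a) $f$ has an almost exact network of affine maps and PL activations;*

*(b) every crease of $f$ involves one feature;*

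*(c) $f(x)=\sum_i g_i(x_i)$ for PL functions $g_i$.*

Max pooling enlarges this class by one step. Arbitrary two-input components add nothing further.

**Theorem 2 (Max pooling).** *For a PL model $f$, the following are equivalent:*

*(a) $f$ has an almost exact $2$-network;*

*(b) every crease of $f$ involves at most two features;*

*(c) there are constants $c_t$, nonempty sets $I_t$ of features and PL functions $g_{ti}$ such that*

$$
f(x)=\sum_{t=1}^T c_t\max_{i\in I_t}g_{ti}(x_i).
$$

*The $1$-network displayed in (c) is exact. Moreover, (a) implies (b) even if the network may also use continuously differentiable components with any number of inputs.*

The last statement covers sigmoids, products and softmax layers. The obstruction is that a crease with three features can pass through a hybrid of $x$ and $r$ while missing both points. The true multiplier then takes a continuum of values near one pair $(x,r)$, and the chain rule has only finitely many limit values there. This leaves a gap that does not shrink with network size.

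**Corollary 1.** *Every $2$-network that computes $\max(0,x_1+x_2+x_3)$ satisfies*

$$
\operatorname*{ess\,sup}_{x,r}\ \frac{|\hat\phi_1-\phi_1|}{|x_1-r_1|}\ \ge\ \frac1{12}.
$$

A three-input component handles this neuron directly, so $3$-networks reach strictly more models. They do not reach

$$
Q(y_1,y_2,y_3,y_4)=\max(y_1,\ y_2,\ y_3+y_4).
$$

**Theorem 3 (Three inputs).** *No $3$-network that computes $Q$ is almost exact.*

All proofs omitted from the main text are in the Supplementary Material.

## 4 One Four-Input Component Realizes Every Attribution

Once $Q$ is available as a component, no obstruction remains. We state the result for a general attribution map $\psi(x,r)\in\mathbb R^M$. The first two properties below are the single-reference forms of those in [1].

**Property 1 (Local accuracy).** $\sum_i\psi_i(x,r)=f(x)-f(r)$.

**Property 2 (Missingness).** $x_i=r_i\implies\psi_i(x,r)=0$.

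**Property 3 (Antisymmetry).** $\psi(r,x)=-\psi(x,r)$.

**Theorem 4 (Four inputs).** *Let $f$ and $\psi$ be PL. The map $\psi$ satisfies Properties 1–3 if and only if some network of affine maps, ReLUs, two-input max pools and copies of $Q$ computes $f$ and has $\hat\phi(x,r)=\psi(x,r)$ for all $x$ and $r$.*

The SHAP values of a PL model are PL in $(x,r)$ and satisfy all three properties.

**Corollary 2.** *Every PL model has an exact $k$-network if and only if $k\ge4$.*

The construction adds a unit whose value is identically zero but whose vector $Du$ is not. Passing such a unit through a component multiplies its vector by that component's multiplier, so the backward pass can perform arithmetic. The multipliers of $Q$ provide the comparisons and ratios needed to evaluate $\psi$.

The resulting networks are large. Shapley values of weighted majority games are #P-hard [13], and these games are computed by two ReLU neurons. Hence no polynomial-time procedure can rewrite all rational networks as exact ones unless $\mathrm{FP}=\#\mathrm P$.

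### 4.1 A Fixed Reference

If one reference is chosen before the network is built, the original components suffice and the overhead is small.

**Theorem 5 (Fixed reference).** *Fix $r$. Let $x\mapsto\psi(x)$ satisfy Properties 1 and 2 for $f$, and let it be computed by a ReLU network with $n$ units. Then $f$ is computed by a $1$-network with $n+O(M)$ units, of which $2M$ are two-input max pools, such that $\hat\phi(x,r)=\psi(x)$ for all $x$.*

Thus $2^M$ copies of a ReLU network give its exact SHAP values at this reference, and $K(M+1)$ copies give the Shapley sampling estimate [14] for $K$ chosen orderings. For the neuron of Corollary 1, each reference has a $1$-network that serves it, but no $1$-network serves them all.

### 4.2 The Zero Convention

Theorem 4 uses derivatives at zero denominators, and it cannot do without them.

**Theorem 6 (Zero convention).** *Let $k\ge1$ and $n=k+1$. Under the zero convention, no $k$-network that computes $\max(0,s_1+t_1,\dots,s_n+t_n)$ is almost exact.*

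## 5 Examples

### 5.1 Moving Credit to an Unused Feature

Let $a=x_1+3x_2$ and $u=6x_2$. Since $Q(a,a,u,a-u)=a$, the network

$$
x_1-6\big[Q(a,a,u,a-u)-a\big]
$$

computes $x_1$. Take $r=(0,0)$ and $x=(1,1)$. The inputs of $Q$ are $(4,4,6,-2)$, its Shapley values are $(\frac43,\frac43,\frac73,-1)$, and its multipliers are $(\frac13,\frac13,\frac7{18},\frac12)$. Deep SHAP returns $(0,1)$, giving all credit to a feature that the model ignores. By Lemma 1 below, the same happens whenever $|\Delta_1|<3|\Delta_2|$.

### 5.2 Hiding a Feature from Every Reference

Let $f$ be any PL model with $M\ge2$ and Lipschitz constant $L$, and let $\delta>0$. Put $R_1=0$. For $j\ge2$, let $R_j$ be $\phi_1$ truncated to the interval with endpoints $\pm(L/\delta)\sum_{l=2}^j|\Delta_l|$. Define

$$
\psi_1=\phi_1-R_M,\qquad \psi_j=\phi_j+R_j-R_{j-1}\quad(j\ge2).
$$

This map is PL and satisfies Properties 1–3. Since $|\phi_1|\le L|\Delta_1|$, Theorem 4 gives an implementation of $f$ on which feature 1 receives no credit whenever $\sum_{j\ge2}|\Delta_j|\ge\delta|\Delta_1|$. An auditor cannot reveal the feature by choosing a different reference, unless the other features nearly match the input.

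## 6 Conclusion

Whether Deep SHAP can be exact depends on the size of the components it solves. Activations reach additive models, max pools reach models whose creases involve two features, and one four-input component reaches all PL models. The freedom that permits exactness also permits every other PL explanation with three basic properties, so the fidelity of Deep SHAP depends on how a model is implemented.

We have not characterized the models reached by $3$-networks. Another open question is how large a network must be to make the absolute error small for all references in a bounded domain.

---

## Supplementary Material

### A Preliminaries

Write $\operatorname{clip}(t)=\min(1,\max(0,t))$. In a given network, each entry of $Du$ is a fixed polynomial in the multipliers.

For each PL component, fix an arrangement on whose chambers it is affine. For a pool, use the hyperplanes $a_j=a_l$. A *test* is the function on $\mathbb R^M$ obtained by applying one of the defining affine forms to the component's input units.

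A point is *regular* if each test is either nonzero there or vanishes on a neighborhood. The boundary of a closed set is nowhere dense, so the regular points form an open dense set.

A network of PL components has an *adapted* arrangement in $\mathbb R^M$: every unit is affine on each chamber, and every test has constant sign on each relatively open face. To obtain one, take the hyperplanes separating the affine pieces of the units and add the zero sets of the nonconstant affine pieces of the tests.

**Lemma 1.** *Let $a,u$ be units. The multipliers of $Q(a,a,u,a-u)$ depend only on $(\Delta a,\Delta u)$. If $\Delta u\ne0$, then*

$$
m_3=\tfrac12-\tfrac16\operatorname{clip}(\Delta a/\Delta u).
$$

*The unit $z=6[Q(a,a,u,a-u)-a]$ is identically zero. If $0<\Delta a/\Delta u<1$, then*

$$
Dz=Da-\frac{\Delta a}{\Delta u}\,Du.
$$

*Proof.* If $w_1=w_2=w_3+w_4$, then $Q(y+w)=Q(y)+w_1$. We may therefore take the reference input of $Q$ to be $0$. Multipliers are unchanged by positive scaling and by exchanging input and reference. So for $\Delta a\ne0$ we may assume $\Delta a=1$ and $\Delta u=\varepsilon$. The marginal contributions of input 3 are as follows.

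| Inputs already present | Total weight | Contribution |
|---|---|---|
| none | $1/4$ | $\max(\varepsilon,0)$ |
| only 4 | $1/12$ | $\min(\varepsilon,1)$ |
| 1 or 2, but not 4 | $1/4$ | $\max(\varepsilon-1,0)$ |
| 1 or 2, and 4 | $5/12$ | $\min(\varepsilon,0)$ |

Their weighted sum is $\varepsilon/2-\operatorname{clip}(\varepsilon)/6$. Since $\operatorname{clip}(\varepsilon)/\varepsilon=\operatorname{clip}(1/\varepsilon)$, the formula for $m_3$ follows. The case $\Delta a=0$ follows by continuity.

Now let $t=\Delta a/\Delta u\in(0,1)$. Exchanging inputs 3 and 4 gives $m_4=\frac12-\frac16\operatorname{clip}(t/(t-1))=\frac12$. Hence $Dz=\alpha Da-tDu$ for some scalar $\alpha$, and $Dz\cdot\Delta=0$ forces $\alpha=1$. ∎

### B Proofs of Theorems 1 and 2 and Corollary 1

**Lemma 2.** *Let $x^\circ,r^\circ$ be regular. Near $(x^\circ,r^\circ)$, each multiplier $m_j$ of a pool, or of a PL component with at most two inputs, is either continuous or a function of the sign of $\Delta a_j$ alone.*

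*Proof.* If $\Delta a_j\neq0$ at $(x^\circ,r^\circ)$, then $m_j$ is continuous nearby. Otherwise, the segments defining $m_j$ shrink to points as $(x,r)\to(x^\circ,r^\circ)$.

With at most two inputs, each segment has $a(x)$ or $a(r)$ as an endpoint. By regularity, this endpoint stays in one face of the component's arrangement. A short segment leaving it in direction $\pm e_j$ lies in a face determined by the sign, so the sign determines the slope. If $\Delta a_j=0$, the face of the endpoint determines the value.

For a pool, the slope is the fraction of the interval between $a_j(r)$ and $a_j(x)$ that lies above the other entries of the hybrid. By regularity, each $a_l(x)$ either equals $a_j(x)$ throughout a neighborhood or stays on a fixed side of the interval. The same holds at $r$. Again the sign of $\Delta a_j$ determines the slope. ∎

**Theorem 2, (a) ⇒ (b).** Suppose that a crease involves features 1, 2 and 3, and possibly others. Translate it to the origin. Then $f=\text{affine}+c|h|$ on a small cube, where $h(y)=\nu\cdot y$. We take $x$ and $r$ in this cube. Put

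$$
\ell=h(z_{\{2\}})=h(r)+\nu_2\Delta_2,\qquad Z=\{(x,r):\Delta_1=0,\ \ell=0\}.
$$

Both projections of the subspace $Z$ to $\mathbb R^M$ are onto. Given $x$, set $r_1=x_1$ and solve for $r_3$. Given $r$, set $x_1=r_1$ and solve for $x_2$. Hence $x$ and $r$ are both regular on an open dense subset of $Z$.

For $S\not\ni1$, the difference $h(z_S)-\ell$ is a linear form in $\Delta_2,\dots,\Delta_M$, and these coordinates are unconstrained on $Z$. The form is zero exactly when $S\cap\operatorname{supp}\nu=\{2\}$. We can therefore choose $(x^\circ,r^\circ)\in Z$ with both points regular and with $h(z_S)\ne0$ for all other $S\not\ni 1$. Nearby, the true multiplier is

$$
\frac{\phi_1}{\Delta_1}=\text{const}+cw\,\frac{|\ell+\nu_1\Delta_1|-|\ell|}{\Delta_1},
$$

where $w>0$ is the total weight of the sets with $S\cap\operatorname{supp}\nu=\{2\}$. Where $\nu_1\Delta_1>0$ and $\ell=-t\nu_1\Delta_1$ with $0<t<1$, this equals

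$$
\text{const}+cw\nu_1(1-2t).\tag{1}
$$

Thus every number in an interval is a limit of $\phi_1/\Delta_1$ at $(x^\circ,r^\circ)$, along any given set of full measure.

By Lemma 2, each multiplier of the network has finitely many limit values at this pair. The same is true of affine and continuously differentiable components. Their multipliers are averages of partial derivatives, apart from the value $0$ that the zero convention may assign. So $\hat\phi_1/\Delta_1$ has finitely many limit values, and the network is not almost exact.

**(b) ⇒ (c).** Across a facet between two affine pieces, the gradient of $f$ jumps by a multiple of the facet's normal. By (b), $\partial_1f$ can therefore jump only across finitely many hyperplanes $x_1=\ell_k$, where each $\ell_k$ is an affine function of at most one other feature.

Chambers of these hyperplanes are convex. Following a generic segment within a chamber shows that $\partial_1 f$ is almost everywhere a function of the bits $\mathbf 1[x_1>\ell_k]$. Expand this function as a multilinear polynomial:

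$$
\partial_1f=\sum_Kc_K\prod_{k\in K}\mathbf 1[x_1>\ell_k]
=\partial_1\sum_Kc_K\max\big(\{x_1\}\cup\{\ell_k:k\in K\}\big).
$$

Each maximum has the form in (c), after merging entries that depend on the same feature. Each also satisfies (b). Subtracting the last sum from $f$ leaves a PL function that satisfies (b) and does not depend on $x_1$. Induction on $M$ finishes the argument.

**(c) ⇒ (a).** For one pool with inputs $a_i=g_i(x_i)$, the game among the features is the game among the pool's inputs, with the unused features as null players. Its Shapley values are $m_i\Delta a_i$, and this is what Deep SHAP returns. Both methods commute with the final linear combination. ∎

**Corollary 1.** Here $h=x_1+x_2+x_3$, $c=\frac12$ and $w=\frac16$. Choose a crease point lying on only one hyperplane of an adapted arrangement. A small half-ball $B\subset\{h>0\}$ at this point lies in one chamber. The set $Z\cap(B\times B)$ is nonempty: take $h(r)=s>0$ small and $\Delta=(0,-s,s)$.

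Choose $(x^\circ,r^\circ)$ generic in this set. On $B\times B$, each $\Delta u$ is a linear form in $\Delta$. It is therefore either nonzero at $(x^\circ,r^\circ)$ or a constant multiple of $\Delta_1$. By Lemma 2, $\hat\phi_1/\Delta_1$ has a single limit from the side $\Delta_1>0$. The values (1) fill an interval of length $\frac16$, so the essential supremum of the error is at least $\frac1{12}$. ∎

**Theorem 1.** The argument for (b) ⇒ (c) above applies with constant $\ell_k$, and (c) ⇒ (a) is immediate.

For (a) ⇒ (b), suppose that a crease involves features 1 and 2. Move it along its hyperplane so that a half-ball $B\subset\{h>0\}$ at the crease lies in one chamber of an adapted arrangement. As before, $f=\text{affine}+c|h|$ locally. On $B$, the input of each activation stays in one affine piece or at one breakpoint. Hence all multipliers are almost everywhere constant on $B\times B$.

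The true multiplier $\phi_1/\Delta_1$ is continuous where $\Delta_1\ne0$. It equals $\partial_1(f|_B)$ when all hybrids lie in $B$. Now take $h(r)=s/2$, $\nu_1\Delta_1=s$, $\nu_2\Delta_2=-s$, and all other $\Delta_i=0$, with $s>0$ small. Then $x,r\in B$, but $h(z_{\{2\}})=-s/2$, and

$$
\phi_1=\partial_1(f|_B)\,\Delta_1-cs/2.
$$

So the true multiplier is not almost everywhere constant. ∎

### C Proof of Theorem 3

Suppose that an almost exact $3$-network computes $Q$. Let $F=\{y:y_1=y_2=y_3+y_4\}$. Choose $p\in F$ lying only on those hyperplanes of an adapted arrangement that contain $F$.

Fix a component $G$ with input vector $a$. For small $w\in F$, small $\eta\in\mathbb R^4$ and small $z$,

$$
a(p+w+\eta)=a(p)+\Lambda w+\tilde a(\eta),\qquad G(a(p)+z)=G(a(p))+\tilde G(z),
$$

where $\Lambda$ is linear on $F$, and $\tilde a,\tilde G$ are positively homogeneous and PL. The first identity holds because the chambers at $p$ are locally invariant under $F$, and the linear pieces of $a$ agree on $F$.

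Put $V=\Lambda F$. Tests that vanish at $p$ vanish near $p$ in $F$. Hence $\tilde G$ is linear on $V$, and $\tilde G(z+v)=\tilde G(z)+\tilde G(v)$ for $v\in V$.

Consider

$$
x=p+w+\eta/n,\qquad r=p+w'+\eta'/n.
$$

By Fubini's theorem, we can fix $\eta,\eta'$ so that, for almost all small $(w,w')\in F^2$, Deep SHAP is correct at these pairs for every $n$. Let $\delta=\Lambda(w-w')$, and let $\delta_S$ be $\delta$ with the entries outside $S$ set to zero. For almost all $(w,w')$, we have $\delta_j\ne0$ whenever row $j$ of $\Lambda$ is nonzero.

We claim that, as $n\to\infty$, each $m_j$ converges to an element of a finite set that does not depend on $(w,w')$.

*Row $j$ of $\Lambda$ is zero.* Each slope is a slope of $\tilde G$ on a segment $\delta_S+J/n$, where $J$ depends only on $\eta,\eta'$ and $S$. For large $n$, it equals the slope on $J$ of the directional derivative of $\tilde G$ at $\delta_S$. A PL function has only finitely many such derivative functions. This also covers the case in which $J$ is a point.

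*Row $j$ is nonzero.* Then $m_j\to\phi_j(\tilde G;\delta,0)/\delta_j$. Affine components have constant limits. The remaining cases are these.

- If $G$ is a pool, the inputs that attain the maximum at $p$ have equal entries in $\delta$. The limit is $0$ or the reciprocal of their number.
- If $\dim V=1$, then $\delta$ is a multiple of a fixed vector. By homogeneity, the limit takes at most two values.
- If $\dim V=2$ and $G$ has at most three inputs, then $\tilde G(z)=\lambda\cdot z+b\,|\nu\cdot z|$ with $\nu\perp V$. The game $S\mapsto|\nu\cdot\delta_S|$ has the same value on each set and its complement, so its Shapley values vanish. The limit is $\lambda_j$.

This proves the claim, so the limit of $\hat\phi_3/\Delta_3$ lies in a fixed finite set. By Lemma 1, the limit of $\phi_3/\Delta_3$ is

$$
\frac12-\frac16\operatorname{clip}\frac{w_1-w_1'}{w_3-w_3'}.
$$

This lies outside any given finite set for a set of $(w,w')$ of positive measure, a contradiction. ∎

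### D Proof of Theorem 4

Deep SHAP satisfies Property 1 because $Du\cdot\Delta=\Delta u$, and Property 2 by definition. It satisfies Property 3 because multipliers are symmetric in $(x,r)$. We prove the converse. Units below may be the outputs of any networks over the stated components.

#### D.1 Gains

Call a unit *null* if it is identically zero. Call a function $\gamma(x,r)$ a *gain* if, for every null unit $z$, there is a null unit $z'$ with $Dz'=\gamma\,Dz$ at all $(x,r)$.

Gains contain the constants and are closed under sums and products. Every multiplier $m_j$ of a component applied to units $a_1,\dots,a_k$ is a gain: take

$$
z'=G(a_1,\dots,a_j+z,\dots,a_k)-G(a_1,\dots,a_k).
$$

The two copies of $G$ receive the same values, so they have the same multipliers. Consequently, every entry of every $Du$ is a gain.

By Lemma 1, $\kappa(a,u)=3-6m_3$ is a gain. It depends only on $(\Delta a,\Delta u)$, and it equals $\operatorname{clip}(\Delta a/\Delta u)$ when $\Delta u\ne0$. We derive three more gains.

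- **Cutoff.** The gain $\beta(a,u)=\kappa(a+2u,u)-\kappa(a-u,u)$ is $0$ if $\Delta u=0$ or $|\Delta a|\ge2|\Delta u|$. It is $1$ if $\Delta u\ne0$ and $|\Delta a|\le|\Delta u|$.
- **Sign.** The gain $\sigma(a,u)=1-(1-\kappa(a,u))(1-\kappa(u,a))$ is $1$ if $\Delta a\,\Delta u>0$, and $0$ if $\Delta a\,\Delta u<0$.
- **Truncated ratio.** Let $T_K$ denote truncation to $[-K,K]$. For $\Delta u\ne0$, the gain $2K\kappa(\frac{a+Ku}{2K},u)-K$ equals $T_K(\Delta a/\Delta u)$.

#### D.2 Comparing the Input with the Reference

Fix a feature $i$. In this subsection, gains are specified only where $\Delta_i\ne0$. Order the pair $(x,r)$ as $(x^+,x^-)$ so that $d=x_i^+-x_i^->0$.

For an affine function $\ell$ on $\mathbb R^{2M}$, abbreviate $\ell=\ell(x^+,x^-)$ and $\ell^*=\ell(x^-,x^+)$. Let $H(t)$ be $0$, $\frac12$ or $1$ according as $t$ is negative, zero or positive.

**Lemma 3.** *For each affine $\ell$, there are gains equal to*

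$$
\text{(i)}\ \ H(\ell)+H(\ell^*),\qquad\text{(ii)}\ \ \operatorname{clip}(\ell/d)+\operatorname{clip}(1+\ell^*/d).
$$

*Proof.* Since multipliers are symmetric, we compute them with input $x^+$ and reference $x^-$.

(i) Choose affine units $b,c$ with $\ell=b(x^+)+c(x^-)$, and put $y=b+c$. Let $m$ and $m'$ be the first multipliers of $Q(0,-1,-b,-c)$ and $\max(0,-y)$. The derivative convention gives

$$
m=\tfrac13\big[H(y(x^+))+H(y(x^-))\big]+\tfrac16\big[H(\ell)+H(\ell^*)\big],
$$

$$
m'=\tfrac12\big[H(y(x^+))+H(y(x^-))\big].
$$

Take $6m-4m'$.

(ii) Now choose $b,c$ with $b(x^+)+c(x^-)=x_i^+-\ell$, so that $b(x^-)+c(x^+)=x_i^--\ell^*$. Again put $y=b+c$. The slope of $t\mapsto\max(t,\tau)$ on $[x_i^-,x_i^+]$ is $\lambda(\tau)=\operatorname{clip}((x_i^+-\tau)/d)$. Write $\lambda_\pm=\lambda(y(x^\pm))$, and let $E$ be the expression in (ii).

Let $m,m',m''$ be the first multipliers of $Q(x_i,x_i,b,c)$, $Q(x_i,x_i,y,0)$ and $\max(x_i,y)$. In either copy of $Q$, the slope is zero when the second input has the value $x_i^+$. When it has the value $x_i^-$, that input does not affect the slope. Therefore

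$$
12m=3\lambda_-+\lambda_++E,\qquad 12m'=4\lambda_-+2\lambda_+,\qquad 2m''=\lambda_-+\lambda_+.
$$

Take $12(m-m')+2m''$. ∎

**Lemma 4.** *For each affine $\ell$ and each $L>0$, there are*

*(i) a gain equal to $H(\ell)$ wherever $\ell\ne0$;*

*(ii) a gain equal to $\ell/d$ wherever $|\ell|\le Ld$.*

*Proof.* Write $\ell=b(x^+)+c(x^-)$ and $a=b-c$. Then

$$
s:=(\ell-\ell^*)/d=\Delta a/\Delta_i.
$$

(i) Let $N=H(\ell)+H(\ell^*)$. Choose a polynomial $P_+$ that is $0$ at $0$ and $1$ at $1,\frac32,2$. Choose a polynomial $P_-$ that is $0$ at $0,\frac12,1$ and $1$ at $2$.

Suppose $\ell\ne0$. If $\ell\ge\ell^*$, then $P_+(N)=H(\ell)$. If $\ell\le\ell^*$, then $P_-(N)=H(\ell)$. With $\sigma=\sigma(a,x_i)$, take

$$
\sigma P_+(N)+(1-\sigma)P_-(N).
$$

When $\ell=\ell^*$, both polynomials are correct, so the value of $\sigma$ does not matter.

(ii) By scaling, assume $L=1$. Put $t=\ell/d$ and $t^*=-\ell^*/d$, so that $s=t+t^*$. Apply Lemma 3(ii) to the affine function $(\ell+K(x_i^+-x_i^-))/(2K)$. The resulting gain is $1+(T_K(t)-T_K(t^*))/(2K)$. Hence $E_K=T_K(t)-T_K(t^*)$ is given by a gain. So is $T_K(s)$, by D.1.

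Suppose $|t|\le1$. If $|s|\le4$, then $|t^*|\le5$, and $t=\frac12(E_5+T_5(s))$. If $|s|\ge2$, then $|t^*|\ge1$ and $t^*$ has the sign of $s$, so $t=E_1+T_1(s)$. The gain $\beta=\beta(a,2x_i)$ is $1$ for $|s|\le2$ and $0$ for $|s|\ge4$. Take

$$
\tfrac12\beta\,(E_5+T_5(s))+(1-\beta)(E_1+T_1(s)).\qquad∎
$$

#### D.3 The Target Multipliers Are Gains

Fix $i$. Since $\psi_i$ is Lipschitz, Property 2 gives $|\psi_i(x^+,x^-)|\le Ld$ for some $L$.

Let $\ell_1,\dots,\ell_n$ define an arrangement on whose chambers $\psi_i$ is affine. For $\epsilon\in\{+,-\}^n$, put

$$
P_\epsilon=\{\epsilon_j\ell_j\ge0\text{ for all }j\}.
$$

Each nonempty $P_\epsilon$ lies in the closure of a chamber, so $\psi_i$ agrees on it with an affine function $A_\epsilon$. For empty $P_\epsilon$, put $A_\epsilon=0$.

Let $\theta_j^+$ be the gain of Lemma 4(i) for $\ell_j$, and let $\theta_j^-=1-\theta_j^+$. Let $\rho_\epsilon$ be the gain of Lemma 4(ii) for $A_\epsilon$ and $L$. Define the gain

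$$
\mu_i=\sum_\epsilon\rho_\epsilon\prod_j\theta_j^{\epsilon_j}.
$$

Suppose $\Delta_i\ne0$. The products sum to $1$, and the product for $\epsilon$ vanishes unless $(x^+,x^-)\in P_\epsilon$. On $P_\epsilon$ we have $\rho_\epsilon=\psi_i(x^+,x^-)/d$, which equals $\psi_i(x,r)/\Delta_i$ by Property 3. Together with Property 2, this gives

$$
\mu_i\Delta_i=\psi_i(x,r)\quad\text{for all }(x,r).\tag{2}
$$

#### D.4 Correcting the Network

Let $u_0$ be the output of any ReLU network for $f$. The entries of $\gamma=\mu-Du_0$ are gains. By (2) and Property 1, $\gamma\cdot\Delta=0$. Define gains

$$
\chi_k=\prod_{j=1}^M\beta(x_j,x_k),\qquad \omega_k=\chi_k\prod_{l<k}(1-\chi_l).
$$

If $x\ne r$, then $\chi_k=1$ for any $k$ maximizing $|\Delta_k|$. Hence $\sum_k\omega_k=1-\prod_k(1-\chi_k)=1$. If $\omega_k\ne0$, then $\Delta_k\ne0$ and $|\Delta_j|<2|\Delta_k|$ for all $j$.

Let $z_{ik}$ be the null unit of Lemma 1 with $a=x_i+3x_k$ and $u=6x_k$. Wherever $\omega_k\ne0$, we have $\Delta a/\Delta u\in(\frac16,\frac56)$, so

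$$
Dz_{ik}=e_i-\frac{\Delta_i}{\Delta_k}e_k.
$$

Apply the gain $\omega_k\gamma_i$ to $z_{ik}$, and sum over $i$ and $k$. This gives a null unit $z$ such that, for $x\ne r$,

$$
Dz=\sum_{k:\,\omega_k\ne0}\omega_k\Big(\gamma-\frac{\gamma\cdot\Delta}{\Delta_k}e_k\Big)=\gamma.
$$

The unit $u_0+z$ computes $f$ and has $D(u_0+z)=\mu$ for $x\neq r$. By (2), its attributions are $\psi$. For $x=r$, both vanish. ∎

### E Proof of Theorem 5

Let $u,b$ be units with $u(r)=b(r)=0$ and $|u|\le Lb$. Put $v=u+(L+1)b$ and $K=2L+2$, and define

$$
R(u,b)=u-2\max(v,Kb)+2Kb.
$$

Since $b\le v\le(2L+1)b$, this unit has the same value as $u$.

Suppose $b(x)>0$. The two slopes for the first input of the pool are $1$ and $0$, so its multiplier is $\frac12$. The terms in $Du$ cancel, and $DR$ is a multiple of $Db$. The identity $DR\cdot\Delta=u(x)$ then gives

$$
DR(u,b)=\frac{u(x)}{b(x)}\,Db.
$$

If $b(x)=0$, then $DR$ is some linear combination of $Du$ and $Db$.

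Let $b_i=|x_i-r_i|$ and $b_0=\sum_ib_i$. Property 2 gives $|\psi_i|\le Lb_i\le Lb_0$ for some $L$. Set

$$
u_i=R\big(R(\psi_i,b_0),\,b_i\big).
$$

Suppose $x\ne r$. If $x_i\ne r_i$, then $Du_i=(\psi_i/\Delta_i)e_i$. If $x_i=r_i$, the inner unit has vector $(\psi_i/b_0)Db_0=0$. Then $Du_i$ is a multiple of $e_i$ and contributes no attribution.

The output $f(r)+\sum_iu_i$ therefore computes $f$ and has attributions $\psi$. The case $x=r$ is trivial. ∎

### F Proof of Theorem 6

Suppose that an almost exact $k$-network exists. Write $x=(s,t)$ and $r=(s',t')$, and put $Z=\{s+t'=0\}$.

Choose a generic point $p$ of $F=\{s+t=0\}$, and a chamber $C$ of an adapted arrangement with $p$ in its closure. Near $p$, this chamber is invariant under translations along $F$. For $x\in C$ near $p$, the point $r=x+(s+t,-s-t)$ also lies in $C$, and $(x,r)\in Z$.

The vector $\Delta$ is unconstrained on $Z$. We can therefore choose a generic pair in $Z\cap(C\times C)$ at which:

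- every unit is constant on $C$ or has $\Delta u\ne0$;
- the $3n$ numbers $s_j+t_j$, $s_j'+t_j$ and $s_j'+t_j'$ are nonzero and distinct.

Near this pair, each multiplier is either identically zero or a quotient with nonzero denominator. Both $\hat\phi_1$ and $\phi_1$ are then continuous, so they agree on a neighborhood.

Replace $s$ by $s+\varepsilon y$, with $y\in\mathbb R^n$, and take right derivatives at $\varepsilon=0$. Call a continuous function of $y$ *degenerate* if it is invariant under translations along some nonzero direction. Linear functions are degenerate because $n\ge2$.

By the product and quotient rules, the derivative of $\hat\phi_1$ is a linear function plus a linear combination of derivatives of terms $G(z_S)$. If $G$ has at most $k<n$ inputs, such a derivative depends on at most $k$ linear forms in $y$. If $G$ is a pool, the order of its inputs is fixed on $C$. Then $G(z_S)$ is locally the maximum of a constant and one affine function of $y$. In both cases the derivative is degenerate.

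In $\phi_1$, the hybrid $(s,t')$ contributes a positive multiple of $g(y)=\max(0,y_1,\dots,y_n)$. In every other hybrid, at least one of the $n$ sums is nonzero. If some sum is positive, the largest is unique and the derivative is linear. Otherwise some sum $j$ is negative, and the derivative does not depend on $y_j$.

Thus $g$ is a finite sum of degenerate functions. This is impossible; the corresponding fact for sums of smaller maxima appears in [15], and we give a direct argument. Taking a finite difference along the invariant direction of each summand gives nonzero vectors $v_1,\dots,v_q$ such that $\prod_l(\tau_{v_l}-1)g=0$, where $\tau_v$ is translation by $v$. As distributions,

$$
(\partial_1+\dots+\partial_n)g=1-\prod_j\mathbf 1[y_j<0].
$$

Applying $\partial_1\cdots\partial_n$ gives $\pm\delta_0$, the point mass at the origin up to sign. Hence $\prod_l(\tau_{v_l}-1)\delta_0=0$. Its Fourier transform is $\prod_l(e^{\mathrm i\,v_l\cdot\xi}-1)$, which is not identically zero. ∎
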